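# Stability Analysis of Modulated Sampling Schemes for Recovering Multiband Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Nyquist Folding Receiver samples a wide RF band with a single, slightly phase-modulated clock. We ask how much total bandwidth such a clock can carry, and at what cost in noise. For sinusoidal modulation, and for every other band-limited periodic waveform, we prove that any mean sample rate $f_S$ above the Landau rate permits stable recovery. This holds for every clock whose frequency deviation $f_{\rm dev}$ and modulation bandwidth $f_{\rm mod}$ are sufficiently small, with no randomness or arithmetic condition. For almost every placement of the bands, the worst-case noise gain is $(f_S/f_{\rm dev})^{(\kappa+o(1))/f_{\rm mod}}$, where $\kappa$ is the height of a "sand pile" built on the folded spectrum. If the band locations are unknown and the total bandwidth is at most $B<f_S/2$, recovery remains stable and the same law holds with $\kappa=B$.**

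## I. INTRODUCTION

Landau [1] showed that signals occupying several frequency bands cannot be stably recovered at a sample rate below the sum of the band widths. A uniform clock usually needs a much higher rate, because bands that fold onto one another are confused. The Nyquist Folding Receiver (NYFR) [2] counters this by modulating the phase of the clock, so that each band acquires a modulation that depends on its original location.

Maleh and Fudge [3] estimated the restricted isometry property (RIP) constants of this scheme. Their bound guarantees the recovery of on the order of $\sqrt{f_{\rm dev}T_d}$ tones from a record of duration $T_d$. Jiang, Chen and Tang [4] obtained RIP estimates from Gershgorin's theorem and treated broad-band inputs as block-sparse vectors. These analyses leave a basic question open. Can an almost uniform NYFR clock separate arbitrary signals whose bands collide after folding, all the way up to Landau's limit?

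Several other sampling patterns approach that limit. Multi-coset schemes do so with suitably chosen offsets [5], and they permit blind recovery at twice the Landau rate, which is optimal [6]. Olevskii and Ulanovskii [7] constructed perturbations of the integers that stably sample every compact spectrum of measure less than one. Matei and Meyer [8] proved the corresponding result for simple quasicrystals (see [9] for recent work on completeness). These patterns are specially designed, or have a timing error with jumps and an irrational period. In contrast, the NYFR has a smooth timing error, and its clock need not have any arithmetic structure. Sharp or nearly sharp conditioning estimates are known for contiguous, clustered and perturbed Fourier matrices [10], [11], but they do not cover the collision of whole bands under such a clock.

In this paper, we answer the question affirmatively and determine the exponent of the noise gain. To our knowledge, both results are new even for sinusoidal modulation. The proof adapts three older ideas: scaling a matrix by the dual solution of an assignment problem [12], the positivity of determinants that count non-colliding paths [13], and Siegel's device of generating many small linear forms from one by differentiation [14].

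Section II describes the sampling model. Section III introduces the pile height of a spectrum and works through an example, and Section IV states the main results. In Section V, we analyze the matrix that describes folding. Section VI transfers this analysis to the actual samples. The longer arguments are given in the appendices.

## II. BACKGROUND INFORMATION

We choose units in which $f_S=1$. Fix a real trigonometric polynomial $\vartheta$ of degree $d\ge1$, with zero mean and $\max|\vartheta'|=1$. The basic example is $\vartheta=\sin$. As in [3], the clock is $\sin\varphi(t)$, and the sample times are its rising zero crossings:

$$\varphi(t)=2\pi t+\varphi_0+\beta\,\vartheta(2\pi t/N),\qquad \varphi(t_k)=2\pi k\quad(k\in\mathbb Z).\tag{1}$$

Here $\beta>0$, $N>0$ and $\varphi_0$ are real numbers. The peak frequency deviation and the highest modulating frequency are

$$f_{\rm dev}=\beta/N,\qquad f_{\rm mod}=d/N.$$

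We always assume that $f_{\rm dev}\le1/2$. The sampling operator is $Sx=(x(t_k))_{k\in\mathbb Z}$, and we write $\hat x(\xi)=\int x(t)e^{-2\pi i\xi t}dt$.

**Definition 1:** A *multiband set* $\Omega$ is a nonempty finite union of disjoint bounded open intervals, called bands. Its stability constant is

$$\sigma(\Omega)=\inf\{\|Sx\|_2:\ \|x\|_2=1,\ \hat x=0\text{ outside }\Omega\}.$$

The worst-case noise gain of least-squares reconstruction is $1/\sigma(\Omega)$. Since the sample times have density one, Landau's theorem [1] takes the following form.

**Theorem 1 (Landau):** If $|\Omega|>1$, then $\sigma(\Omega)=0$.

The sample times are at least $2/3$ apart. The Plancherel–Pólya inequality and its dual therefore give, uniformly over all clocks,

$$\|Sx\|_2\le C\|x\|_2,\qquad \Big\|\sum_k y_ke^{-2\pi i\xi t_k}\Big\|_{L^2[0,1]}\le C\|y\|_2,\tag{2}$$

where the spectrum of $x$ lies in a fixed bounded set.

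We work in the *narrow-band limit*, in which $f_{\rm dev}\to0$ and $f_{\rm mod}\to0$ at unrelated rates. Thus the modulation index $\beta$ may be small or large. Put

$$\rho=f_{\rm dev}^{1/d},\qquad\text{so that}\qquad \beta=N\rho^d,\qquad \rho^N=f_{\rm dev}^{1/f_{\rm mod}}.$$

The notation $o(\cdot)$ refers to this limit, and estimates are asserted once $\rho$ and $1/N$ are small enough. The constant $C$ may change from line to line. It may depend on $\vartheta$, the spectrum and fixed tolerances, but not on $\beta$, $N$ or $\varphi_0$. Note that $e^{CN}=\rho^{-o(N)}$ and $e^{CN^2}=\rho^{-o(N^2)}$.

## III. FOLDED SPECTRA AND THEIR PILE HEIGHT

Let $\Omega$ be a multiband set with $|\Omega|<1$. The number of its frequencies that fold onto $\xi$ is

$$w(\xi)=\#\{m\in\mathbb Z:\ \xi+m\in\Omega\}.$$

Where $w>1$, the modulation must move the excess information to unoccupied frequencies. Every step along the frequency axis attenuates it. This suggests the following dual transport problem, which is of the type used to model sand piles [15].

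**Definition 2:** Let $V(\Omega)$ be the maximum of

$$L_\Omega(u)=\int_\Omega u-\int_0^1u=\int_0^1(w-1)u$$

over all nonnegative, 1-periodic, 1-Lipschitz functions $u$. Let $u_\Omega$ be the pointwise least maximizer. The *pile height* of $\Omega$ is $\kappa(\Omega)=\max u_\Omega$. We also put

$$\Omega_\varepsilon=\Omega+(-\varepsilon,\varepsilon),\qquad \kappa^+(\Omega)=\lim_{\varepsilon\downarrow0}\kappa(\Omega_\varepsilon).$$

We call $\Omega$ *aligned*, with margin $\gamma>0$, if $\Omega\subset(1,\infty)$ and both $w$ and $u_\Omega$ vanish on $(-\gamma,\gamma)$. The following facts are proved in Appendix 1.

**Lemma 1:** Suppose that $\Omega$ has at most $J$ bands and $|\Omega|<1$.

(a) The least maximizer $u_\Omega$ exists, and it is nondecreasing in $\Omega$.

(b) We have $\kappa(\Omega)\le\kappa^+(\Omega)\le|\Omega|/2$.

(c) Some translate of $\Omega$ is aligned with margin $(1-|\Omega|)/(2J)$.

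(d) If $\Omega$ is aligned, then $\int_0^1wv-\int_{\mathbb R}v\le V(\Omega)$ for every nonnegative, compactly supported, 1-Lipschitz function $v$ on $\mathbb R$.

(e) For each $\delta>0$, there is a closed interval $I\subset\Omega$ of positive length with $V(\Omega)-V(\Omega\setminus I)\ge(\kappa(\Omega)-\delta)|I|$.

Translating $\Omega$ does not change $\sigma$, $V$ or $\kappa$. By (a), a multiband subset of an aligned set is aligned. Also by (a), $\kappa$ is monotone in each band edge, so $\kappa=\kappa^+$ for almost every choice of band edges.

As an example, take two bands of width $B<1/2$. If their folded images are a positive distance apart, then $\kappa=\kappa^+=0$. Suppose instead that the images overlap, and translate so that $w$ is even and the overlap is centered at zero. The odd function $F(\xi)=\int_0^\xi(w-1)$ is positive on $(0,B)$ and vanishes at $B$. Integration by parts gives

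$$L_\Omega(u)=-\int_{-B}^BFu'-\int_{B<|\xi|<1/2}u.$$

The unique maximizer is $(B-|\xi|)_+$ on $[-1/2,1/2]$. Together with (b), this yields

$$\kappa=\kappa^+=B.\tag{3}$$

Thus an arbitrarily thin overlap produces the same pile height as a complete collision.

## IV. STABILITY OF MODULATED SAMPLING SCHEMES

Our main result shows that the pile height governs the noise gain. Its proof occupies Sections V and VI.

**Theorem 2:** Let $\Omega$ be a multiband set with $|\Omega|<1$, and let $\delta>0$. There is an $\eta=\eta(\Omega,\vartheta,\delta)>0$ such that every clock (1) with $f_{\rm dev}<\eta$ and $f_{\rm mod}<\eta$ satisfies

$$f_{\rm dev}^{\,(\kappa^+(\Omega)+\delta)/f_{\rm mod}}\ \le\ \sigma(\Omega)\ \le\ f_{\rm dev}^{\,(\kappa(\Omega)-\delta)/f_{\rm mod}}.\tag{4}$$

Every compact set of measure less than one lies in a multiband set of measure less than one. Hence each such spectrum is stably sampled by all sufficiently narrow-band clocks. By Theorem 1, the threshold $|\Omega|=1$ cannot be raised.

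The NYFR is intended for blind operation. For $J\ge1$ and $Z\ge1$, let $X$ be the class of finite-energy signals whose spectrum lies in at most $J$ subintervals of $[-Z,Z]$, of total length at most $B$. The intervals may depend on the signal.

**Theorem 3:** If $0<B<1/2$, then in the narrow-band limit

$$\inf_{\substack{x,x'\in X\\x\ne x'}}\frac{\|Sx-Sx'\|_2}{\|x-x'\|_2}=f_{\rm dev}^{\,(B+o(1))/f_{\rm mod}}.\tag{5}$$

If $B>1/2$, the infimum is zero.

*Proof.* The spectrum of $x-x'$ lies in $2J$ intervals of total length at most $2B$. Round their endpoints outward to multiples of a small $\delta$. Only finitely many multiband sets arise, each of measure at most $2B+4J\delta<1$. By Lemma 1(b), each has $\kappa^+\le B+2J\delta$. Since $\delta$ is arbitrary, Theorem 2 gives the lower bound.

For the upper bound, apply (3) and (4) to $(-1,B-1)\cup(0,B)$. Every signal with this spectrum is a difference of two members of $X$. The last assertion follows from Theorem 1 applied to $(-B',0)\cup(0,B')$, where $B'=\min(B,1)$, as in [6]. □

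To leading order, the blind noise gain in decibels is therefore

$$20\,\frac{B}{f_{\rm mod}}\log_{10}\frac{f_S}{f_{\rm dev}}.$$

Doubling the modulation bandwidth halves this figure, while the deviation enters only through a logarithm. The shape of the waveform enters only through its highest harmonic. Neither effect is visible in the RIP estimate of [3].

The assumption on the waveform matters. Consider the clock phase $2\pi t+\theta(t)$ with

$$\theta(t)=2\arg\big(1+re^{2\pi it/N}\big)=2r\sin(2\pi t/N)+O(r^2).$$

This modulation is as close to a sinusoid as we please when $r$ is small. Nevertheless, $\sin(\pi t)+r\sin(\pi t+2\pi t/N)$ vanishes at every sample time. (Such zero sets are studied in [16].) Multiplying by a sufficiently narrow-band window shows that $\sigma(\Omega)=0$ for this clock whenever $\Omega$ contains $\pm1/2$ and $N$ is large.

## V. ANALYSIS OF THE FOLDING MATRIX

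Let $g$ be the Laurent polynomial with $g(e^{iv})=-i\vartheta(v)$, and put $z_k=e^{2\pi it_k/N}$. Equation (1) gives the exact folding identity

$$e^{im\varphi_0}e^{2\pi i(m+n/N)t_k}=z_k^n\,e^{m\beta g(z_k)}\qquad(m,n\in\mathbb Z).\tag{6}$$

We call $m$ the *zone* of the pair $(m,n)$. Write $e^{m\beta g(z)}=\sum_ra_r(m)z^r$. On the circles $|z|=\rho^{\pm1}$ we have $|\beta g|\le CN$, so Cauchy's estimate gives

$$|a_r(m)|\le e^{C|m|N}\rho^{|r|}\qquad(m,r\in\mathbb Z).\tag{7}$$

We identify sequences with Laurent series and define the *folding matrix* $T$ by

$$Tc=\sum_{m,n}c_{m,n}z^ne^{m\beta g(z)},\qquad T_{\ell,(m,n)}=a_{\ell-n}(m).$$

Its columns have unit $\ell^2$ norm. For a finite set $A$ of columns, let $T_A$ be the corresponding submatrix, and let $\operatorname{vol}(T_A)$ be the product of its singular values.

For an aligned set $\Omega$, put

$$A=A(\Omega)=\{(m,n)\in\mathbb Z^2:\ 0\le n<N,\ m+n/N\in\Omega\}.$$

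This set has $|\Omega|N+O(1)$ elements, and its zones satisfy $1\le m\le C$. It consists of boundedly many runs of consecutive values of $n$. The central estimate is the following theorem, which is proved in Appendices 2 and 3.

**Theorem 4:** If $\Omega$ is aligned, there is a subset $A'\subset A$ with $|A\setminus A'|=o(N)$ and

$$\operatorname{vol}(T_{A'})\ge\rho^{(V(\Omega)+o(1))N^2}.$$

To use it, set $U(\ell)=Nu_\Omega(\ell/N)$ for $0\le\ell\le N$, and $U(\ell)=0$ otherwise. Then $U$ is 1-Lipschitz and $0\le U\le N/2$. Comparing sums with integrals gives

$$\sum_{(m,n)\in A}U(n)-\sum_\ell U(\ell)=V(\Omega)N^2+O(N).\tag{8}$$

Define the weighted norms

$$\|y\|_U=\|(\rho^{U(\ell)}y_\ell)\|_2,\qquad \|c\|_U=\|(\rho^{U(n)}c_{m,n})\|_2.$$

For bounded $m$ and $0\le n\le N$, (7) implies

$$\rho^{U(\ell)-U(n)}|a_{\ell-n}(m)|\le e^{CN}\rho^{\operatorname{dist}(\ell,[0,N])}.\tag{9}$$

We also have

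$$\|z^ry\|_U\le\rho^{-\min(|r|,N)}\|y\|_U,\qquad \|e^{m\beta g}y\|_U\le e^{CN}\|y\|_U,\tag{10}$$

where the second inequality follows by summing the first against (7).

Let $K_A$ have entries $\rho^{U(\ell)-U(n)}a_{\ell-n}(m)$. It represents $T_A$ in the weighted norms, and $\|K_A\|\le e^{CN}$ by (9). Weighting the rows multiplies each minor by at least $\rho^{\sum_\ell U(\ell)}$. Thus (8) and the Cauchy–Binet formula give, whenever $|A\setminus A'|=o(N)$,

$$\operatorname{vol}(T_{A'})\le\rho^{(V(\Omega)-o(1))N^2}\operatorname{vol}(K_{A'}).\tag{11}$$

Taking $A'=A$, we obtain

$$\operatorname{vol}(T_A)\le\rho^{(V(\Omega)-o(1))N^2}.\tag{12}$$

Now take $A'$ from Theorem 4. By (11) and interlacing, the largest $|A'|$ singular values of $K_A$ have product at least $\rho^{o(N^2)}$. Each is at most $e^{CN}$. Consequently, for every fixed $\varepsilon>0$,

$$K_A\text{ has only }o(N)\text{ singular values below }\rho^{\varepsilon N}.\tag{13}$$

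Stability requires control of every singular value. We obtain it by showing that one very small singular value would produce many more after a slight widening of the bands.

**Theorem 5:** Let $0<\varepsilon\le1/2$. Suppose that $\Omega_\varepsilon$ has measure less than one and is aligned, and let $U$ be its weight. Then every $c$ supported on $A(\Omega_{\varepsilon/2})$ satisfies

$$\|Tc\|_U\ge\rho^{2\varepsilon N}\|c\|_U.$$

*Proof.* Suppose that $\|c\|_U=1$ and $\|Tc\|_U<\rho^{2\varepsilon N}$. Choose $(m_0,n_0)$ with $\rho^{U(n_0)}|c_{m_0,n_0}|\ge(CN)^{-1/2}$. Put

$$k=\Big\lfloor\frac{\varepsilon N}{6d}\Big\rfloor,\qquad p(y)=\prod_{j=1}^k\Big(1-\frac{(y-n_0)^2}{j^2}\Big),\qquad \mathcal D=e^{m_0\beta g}\,z\partial_z\,e^{-m_0\beta g}.$$

The identity

$$\mathcal D\big(z^ne^{m\beta g}\big)=\big(n+(m-m_0)\beta zg'(z)\big)z^ne^{m\beta g}$$

defines an action of $\mathcal D$ on coefficient vectors. This action preserves zones and shifts $n$ by at most $d$. In zone $m_0$, it is multiplication by $n$.

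For $q(z)=\sum_{j=0}^kq_jz^j$, we thus obtain a vector $c^q$, linear in $q$, with

$$Tc^q=q(z)\,p(\mathcal D)\,Tc.$$

The total shift is at most $3dk\le\varepsilon N/2$, so $c^q$ is supported on $A(\Omega_\varepsilon)$. We have $p(n_0)=1$, and $p$ vanishes at the other integers within distance $k$ of $n_0$. Hence $c^q_{m_0,n_0+j}=q_jc_{m_0,n_0}$ for $0\le j\le k$, and

$$\|c^q\|_U\ge(CN)^{-1/2}\rho^k\|q\|_2.\tag{14}$$

Next let $G=e^{-m_0\beta g}Tc$. By (10), $\|G\|_U\le e^{CN}\rho^{2\varepsilon N}$. By (9), applied to the zones $m-m_0$,

$$\rho^{U(\ell)}|G_\ell|\le e^{CN}\rho^{\operatorname{dist}(\ell,[0,N])}.$$

The product formula for $\sinh$ gives $|p(\ell)|\le e^{\pi|\ell-n_0|}$. We use the first bound on $G$ for $-N\le\ell\le2N$ and the second elsewhere, and find that

$$\|p(z\partial_z)G\|_U\le e^{CN}(\rho^{2\varepsilon N}+\rho^N).$$

Since $Tc^q=q\,e^{m_0\beta g}\,p(z\partial_z)G$, (10) and (14) now yield

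$$\|Tc^q\|_U\le e^{CN}\rho^{2\varepsilon N-2k}\|c^q\|_U<\rho^{\varepsilon N}\|c^q\|_U\qquad(q\ne0).$$

By (14), the vectors $c^q$ form a space of dimension $k+1\ge\varepsilon N/(6d)$. This contradicts (13) for $\Omega_\varepsilon$. □

## VI. APPLICATION TO THE NON-UNIFORM SAMPLES

We now prove Theorem 2.

*Proof of the upper bound.* Translate $\Omega$ so that it is aligned. Take $I$ from Lemma 1(e), and write $\kappa=\kappa(\Omega)$. Apply Theorem 4 to $\Omega\setminus I$. By interlacing, the singular values of $T_A$, omitting the smallest $(|I|+o(1))N$, have product at least $\rho^{(V(\Omega\setminus I)+o(1))N^2}$. By (12), the omitted values have product at most $\rho^{((\kappa-\delta)|I|-o(1))N^2}$. Thus some unit vector $c$ supported on $A$ satisfies

$$\|Tc\|_2\le\rho^{(\kappa-\delta-o(1))N}.$$

The same bound holds for $\|Tc\|_1$. Indeed, the Cauchy–Schwarz inequality applies on $[-N,2N]$, and the other rows contribute at most $e^{CN}\rho^N$ by (7).

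Choose a unit-norm signal $x_0$ whose spectrum lies in a very short interval about zero, and put

$$x(t)=x_0(t)\sum_{(m,n)\in A}c_{m,n}e^{im\varphi_0}e^{2\pi i(m+n/N)t}.$$

If the interval is short enough, the summands have disjoint spectra inside $\Omega$, so $\|x\|_2=1$. By (6), $x(t_k)=x_0(t_k)(Tc)(z_k)$. Hence (2) gives $\|Sx\|_2\le C\|Tc\|_1$. As $\delta$ is arbitrary, the upper bound follows. □

*Proof of the lower bound.* Let $\Omega$ have $J$ bands. Put $\gamma=(1-|\Omega|)/(4J)$ and fix $0<\varepsilon<\gamma/2$. By Lemma 1(c), we may translate so that $\Omega_\varepsilon$ is aligned with margin $\gamma$. Let $u=u_{\Omega_\varepsilon}$, let $U$ be the associated weight, and put

$$\|x\|_u=\|\rho^{Nu}\hat x\|_2\ \ge\ \rho^{\kappa(\Omega_\varepsilon)N}\|x\|_2.$$

By (2) and density, we may assume that $\hat x$ is smooth and compactly supported in $\Omega$. Poisson summation in the variable $\varphi(t)/2\pi$ gives

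$$Y(\xi):=\sum_k\frac{2\pi\,x(t_k)}{\varphi'(t_k)}e^{-2\pi i\xi t_k}=\sum_{m,r}e^{-im\varphi_0}a_r(m)\,\hat x(m+\xi-r/N).\tag{15}$$

By (2), $\|Y\|_{L^2[0,1]}\le C\|Sx\|_2$.

For real $\xi$, let $Y_0(\xi)$ be the part of the last sum in which $\xi'=\xi-r/N$ lies in $[0,1)$. For $0\le\xi_0<1/N$, define

$$c_{m,n}=e^{-im\varphi_0}\hat x(m+\xi_0+n/N)\qquad(0\le\xi_0+n/N<1).$$

This vector is supported on $A(\Omega_{\varepsilon/2})$, and $Y_0(\xi_0+\ell/N)=(Tc)_\ell$. Apply Theorem 5, square, and integrate over $\xi_0$. Since $\|Tc\|_2\ge\|Tc\|_U$ and $|U(n)-Nu(\xi_0+n/N)|\le1$, we obtain

$$\|Y_0\|_{L^2(\mathbb R)}\ge\rho^{2\varepsilon N+1}\|x\|_u.\tag{16}$$

It remains to compare $Y_0$ with $1_{[0,1)}Y$. A term of (15) contributes to their difference only when $m+\xi'\in\Omega$ and exactly one of $\xi,\xi'$ lies in $[0,1)$. In that case $\xi'$ is within $|r|/N$ of $0$ or $1$. Since $w$ and $u$ vanish within distance $\gamma$ of the integers,

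$$|m|\le C+|r|/N,\qquad Nu(\xi')\le\min(|r|-\gamma N,\ N/2).$$

Using (7), we conclude that

$$\begin{aligned}\|1_{[0,1)}Y-Y_0\|_2&\le C\sum_r\Big(1+\frac{|r|}N\Big)e^{C(N+|r|)}\rho^{\max(\gamma N,\,|r|-N/2)}\|x\|_u\\&\le e^{CN}\rho^{\gamma N}\|x\|_u.\end{aligned}$$

The last step follows by splitting the sum at $|r|=N$. Because $2\varepsilon<\gamma$, this error is eventually less than half the right side of (16). Therefore

$$\|Sx\|_2\ge C^{-1}\rho^{(\kappa(\Omega_\varepsilon)+2\varepsilon)N+1}\|x\|_2.$$

Taking $\varepsilon$ sufficiently small proves the lower bound. □

## VII. CONCLUSION

A single clock with a band-limited periodic modulation samples multiband signals stably at any rate above the Landau rate, and blindly at any rate above twice the Landau rate, once the modulation is sufficiently narrow-band. The cost is a noise gain that grows exponentially in the ratio of the pile height to the modulation bandwidth. Separating colliding bands therefore calls for fast modulation much more than for a large deviation.

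These results concern worst-case signals and the point samples taken before the interpolation filter. We have not computed the threshold $\eta$. It must depend on the signal class, unlike the patterns of [7], [8], since a clock with integer period $N$ cannot separate $N+1$ bands that fold together. The ideal saw-tooth chirp of [3] is not band-limited and remains open, although each of its nonconstant Fourier truncations is covered.

## APPENDIX 1: PROOF OF LEMMA 1

(a) Subtracting $\min u$ from $u$ increases $L_\Omega$ by $(1-|\Omega|)\min u$. We may therefore restrict attention to functions that vanish somewhere. By the Arzelà–Ascoli theorem, the maximizers form a nonempty compact set. Let $u$ be a maximizer with the least integral.

Let $u'$ be any maximizer for a set $\Omega'\supset\Omega$, and put $h=(u-u')_+$. Since $u'+h=\max(u,u')$ is admissible, $L_\Omega(h)\le L_{\Omega'}(h)\le0$. Thus $u-h=\min(u,u')$ also maximizes $L_\Omega$, which forces $h=0$. The case $\Omega'=\Omega$ shows that $u$ is the least maximizer, and the general case gives monotonicity.

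(b) Write $u=u_\Omega$ and work on $\mathbb R/\mathbb Z$. Comparing $u$ with $(u-t)_+$ gives $\int(w-1)\min(u,t)\ge0$. Divide by $t$ and let $t\downarrow0$ to obtain

$$\int_{\{u>0\}}(w-1)\ge0.\tag{17}$$

Hence $|\{u>0\}|\le|\Omega|$. This set contains an arc of length $2\kappa$, so $\kappa\le|\Omega|/2$. Apply this to $\Omega_\varepsilon$ and use (a).

(c) By (17), $\int_{\{u=0\}}(1-w)\ge1-|\Omega|$. So the set where $u=w=0$ has measure at least $1-|\Omega|$. The set $\{w=0\}$ consists of at most $J$ arcs. If $u$ vanishes at two points of one arc, it vanishes between them, since otherwise setting it to zero there would increase $L_\Omega$. Thus $u=w=0$ on an arc of length at least $(1-|\Omega|)/J$. Translate its midpoint to zero, and then translate by a large integer.

(d) Let $\Lambda(v)=\int_0^1wv-\int_{\mathbb R}v$. Put

$$v_t=(1-t)\,u1_{[0,1]}+tv,\qquad \chi(\xi)=\min(\xi,1-\xi).$$

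On $[\gamma,1-\gamma]$ we have $u\le\chi-\gamma$, so $v_t\le\chi$ there for small $t>0$. The periodic extension of $\min(v_t,\chi)$ from $[0,1]$ is admissible. On $[0,1]$, it agrees with $v_t$ wherever $w\neq0$ and is no larger elsewhere. Hence $V\ge\Lambda(v_t)=(1-t)V+t\Lambda(v)$, as required.

(e) Truncating $u$ at the level $\sup_\Omega u$ does not decrease $L_\Omega$. Since $u$ is the least maximizer, $\sup_\Omega u=\kappa$. Let $I$ shrink to a point of $\Omega$ at which $u>\kappa-\delta$. Every uniform limit point of $u_{\Omega\setminus I}$ maximizes $L_\Omega$ and is at most $u$. Thus $u_{\Omega\setminus I}\to u$ uniformly. For small $I$,

$$V(\Omega)-V(\Omega\setminus I)\ge\int_Iu_{\Omega\setminus I}\ge(\kappa-\delta)|I|.\qquad\square$$

## APPENDIX 2: A NON-VANISHING DETERMINANT

A *domino* is a pair of columns $\{(m,n),(m,n+1)\}$ with $m\ge1$. The *cost* of an injection $\pi$ from a finite set of columns into $\mathbb Z$ is $\sum|\pi(m,n)-n|$. We write $[z^\ell]$ for the coefficient of $z^\ell$. Pairing the columns removes all signs from a path expansion in the spirit of [13]. Even blocks play a similar role in the Atkinson–Sharma theorem on Birkhoff interpolation [17].

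**Lemma 2:** Let $A_1$ be a finite disjoint union of dominoes, and let $E_1\subset\mathbb Z$ have the same cardinality. Let $\nu$ be the least cost of a bijection $A_1\to E_1$. Suppose that $|\ell-n|\le Q$ for all $\ell\in E_1$ and $(m,n)\in A_1$, where $Q\ge2$. Then

$$\Delta_1(b):=\det\big([z^\ell]\,z^ne^{mb(z+1/z)}\big)_{E_1\times A_1}=Db^\nu+O(b^{\nu+1}),$$

where $|D|\ge(CQ)^{-\nu}$ and $C$ is absolute.

*Proof.* The entry in position $(\ell,(m,n))$ begins with $(mb)^j/j!$, where $j=|\ell-n|$. So $\Delta_1$ has the stated form. Moreover, $D$ is a sum of fractions with denominators $\prod_aj_a!$, where $j_a\le Q$ and $\sum_aj_a=\nu$. Each denominator divides

$$\prod_{p\le Q,\ p\text{ prime}}p^{\lfloor\nu/(p-1)\rfloor}\le(CQ)^\nu,$$

by Mertens' estimate $\sum_{p\le Q}(\log p)/(p-1)=\log Q+O(1)$. It therefore suffices to show that $D\ne0$.

Regard a wedge product $z^{\ell_1}\wedge\dots\wedge z^{\ell_s}$, with $\ell_1<\dots<\ell_s$, as a configuration of particles on $\mathbb Z$. Let $H$ be multiplication by $z+1/z$, extended to wedge products as a derivation. It sums all hops of one particle to an empty neighboring site, each with coefficient $+1$.

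Let $P_m$ be the operation of wedging with $z^n\wedge z^{n+1}$ for all the dominoes in zone $m$. If their sites are empty, it creates particles there with coefficient $+1$. Otherwise it gives zero. If $M$ is the highest zone, the wedge product of all the columns, as a power series in $b$, is

$$e^{bH}P_1\,e^{bH}P_2\cdots e^{bH}P_M\,1.$$

Up to one overall sign, $D$ is thus a sum of positive weights over histories that end at $E_1$ and have exactly $\nu$ hops. We construct one such history.

Put

$$\Phi_\ell=\#\{(m,n)\in A_1:n\le\ell\}-\#\{\ell'\in E_1:\ell'\le\ell\}.$$

On the edge $(\ell,\ell+1)$, place $|\Phi_\ell|$ arrows. They point right if $\Phi_\ell>0$ and left otherwise. Every bijection crosses this edge at least $|\Phi_\ell|$ times, so there are at most $\nu$ arrows in all. Each hop will follow an arrow and use it up. Then at every site $\ell$ and at all times,

$$\#\text{present}+\#\text{still to be created}+\#\text{unused arrows in}-\#\text{unused arrows out}=1_{E_1}(\ell).\tag{18}$$

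After each operation $P_m$, make hops along unused arrows until none is possible.

At that point, no occupied site has an unused outgoing arrow. If one did, its target would be occupied. By (18), the target would also have an unused outgoing arrow, necessarily in the same direction. This would continue indefinitely, which is impossible.

Equation (18) now shows that every occupied site belongs to $E_1$ and awaits no further creation. The next creation is therefore allowed, and the final configuration is $E_1$. The history has at most $\nu$ hops, and hence exactly $\nu$ by minimality. □

## APPENDIX 3: PROOF OF THEOREM 4

Write $V=V(\Omega)$. We first find a large determinant for an auxiliary complex modulation, and then transfer it to the given clock.

*Step 1: Choice of rows.* Let $A_1$ be the union of those dominoes $\{(m,2n),(m,2n+1)\}$ for which $A$ contains all $(m,n')$ with $2dn\le n'<2d(n+1)$. Choose an injection $A_1\to\mathbb Z$ of least cost $\nu$, with image $E_1$. No column moves farther than $|A_1|$, since a nearer free site would then exist. Thus $E_1\subset[-CN,CN]$.

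Apply linear programming duality to this assignment problem, with rows in a larger finite interval. It provides numbers $p_{m,n}$ and $q_\ell\ge0$, with $q_\ell=0$ outside $E_1$, such that

$$p_{m,n}\le q_\ell+|\ell-n|,\qquad \nu=\sum p_{m,n}-\sum q_\ell.$$

Put $v(n)=\min_\ell(q_\ell+|\ell-n|)$ on that interval, and extend it by zero. This function is nonnegative and 1-Lipschitz, it vanishes outside $E_1$, and

$$\nu\le\sum_{(m,n)\in A_1}v(n)-\sum_\ell v(\ell).$$

Interpolate $v$ linearly and apply Lemma 1(d) to $(d/N)\,v(N\xi/d)$. Comparing sums with integrals gives $d^2\nu\le VN^2+O(N)$.

Now set

$$A_d=\{(m,dn+r):(m,n)\in A_1,\ 0\le r<d\},\qquad E=\{d\ell+r:\ell\in E_1,\ 0\le r<d\}.$$

Then $A_d\subset A$ and $|A\setminus A_d|=O(1)$. Let $V_0$ be the least cost of a bijection $A_d\to E$. Using the chosen injection in each residue class gives $V_0\le d^2\nu$. Conversely, $|\ell-n|\ge U(n)-U(\ell)$ and (8) give $V_0\ge VN^2-O(N)$. Hence

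$$V_0=VN^2+O(N),\qquad d^2\nu=V_0+O(N).\tag{19}$$

*Step 2: An auxiliary modulation.* For a Laurent polynomial $h$, put

$$\Delta(h)=\det\big([z^\ell]\,z^ne^{mh(z)}\big)_{E\times A_d}.$$

Separating the residue classes modulo $d$ gives $\Delta(b(z^d+z^{-d}))=\pm\Delta_1(b)^d$.

Write $g=g_1+g_2$, where $g_1$ contains the terms of degree $\pm d$. Their coefficients have equal modulus, so a rotation of $z$ turns $g_1$ into $\alpha(z^d+z^{-d})$ with $\alpha\ne0$. Rotations do not change $|\Delta|$. By Lemma 2 and Cauchy's estimate, $|\Delta_1|\ge(\rho^d/C)^\nu$ somewhere on the circle $|b|=|\alpha|\beta$. Thus there is an $s_*$ with $|s_*|=1$ and

$$|\Delta(\beta s_*^dg_1)|\ge(\rho^d/C)^{d\nu}\ge\rho^{V_0+o(N^2)}.\tag{20}$$

*Step 3: A large derivative at the given clock.* Put

$$h_{s,\tau}=\beta s^d(g_1+\tau g_2),\qquad R=\rho^{-1/2}.$$

For $0<|s|\le R$ and $|\tau|\le R$, we have $|h_{s,\tau}|\le CN$ on the circles $|z|=(\rho|s|)^{\pm1}$. The entries of the determinant $\Delta(h_{s,\tau})$ are therefore at most $e^{CN}(\rho|s|)^{|\ell-n|}$ in modulus. It follows that

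$$\Psi(s,\tau)=(\rho s)^{-V_0}\Delta(h_{s,\tau})$$

extends holomorphically across $s=0$ and is bounded by $e^{CN^2}$ for $|s|,|\tau|\le R$.

Restrict to the line $s=1+(s_*-1)\zeta$, $\tau=1-\zeta$, and denote the restrictions by $\psi(\zeta)$ and $h_\zeta$. Then $h_0=\beta g$ is the given modulation, while $|\psi(1)|\ge\rho^{o(N^2)}$ by (20).

We have $|\psi|\le e^{CN^2}$ for $|\zeta|\le R/3$, so the Taylor coefficients satisfy $|\psi_r|\le e^{CN^2}(3\sqrt\rho)^r$. We can therefore choose $r_0=o(N^2)$ with $\sum_{r>r_0}|\psi_r|\le|\psi(1)|/2$. Some $r\le r_0$ then has $|\psi_r|\ge\rho^{o(N^2)}$.

The coefficients of $(1+(s_*-1)\zeta)^{-V_0}$ up to order $r_0$ are at most $2^{V_0+2r_0}\le e^{CN^2}$ in modulus. Consequently, for some $r\le r_0$,

$$\big|[\zeta^r]\,\Delta(h_\zeta)\big|\ge\rho^{V_0+o(N^2)}.\tag{21}$$

*Step 4: From derivatives to shifted columns.* Expand

$$z^ne^{mh_\zeta}=\sum_{j\ge0}\zeta^j\,W_{m,j}(z)\,z^ne^{m\beta g}.$$

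The Laurent polynomial $W_{m,j}$ has exponents in $[-dj,dj]$. Its coefficients are at most $e^{CN}$ in modulus, by Cauchy's estimate for $e^{m(h_\zeta-h_0)}$ on $|z|=|\zeta|=1$.

By multilinearity, the coefficient in (21) is a linear combination of minors of $T$. Each minor has rows $E$. Its columns are obtained by shifting those of $A_d$ within their zones, through a total distance of at most $dr$. There are at most $((r+1)(2dr+1))^{|A_d|}\le e^{CN^2}$ terms, each with a coefficient of modulus at most $e^{CN^2}$. One of these minors therefore has modulus at least $\rho^{V_0+o(N^2)}$. Its columns are distinct, and they form a set $A''$ with

$$|A''|=|A_d|,\qquad \operatorname{vol}(T_{A''})\ge\rho^{V_0+o(N^2)}.$$

Since $A$ consists of boundedly many runs, only boundedly many columns lie at any given positive distance from $A$ within its zones. Placing $s$ distinct columns outside $A$ thus requires a total shift of at least $s^2/C$. Hence $|A''\setminus A|\le C\sqrt{r_0}=o(N)$.

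Finally, put $A'=A''\cap A$, so that $|A\setminus A'|=o(N)$. Deleting columns of unit norm cannot decrease the volume. By (19),

$$\operatorname{vol}(T_{A'})\ge\operatorname{vol}(T_{A''})\ge\rho^{(V+o(1))N^2}.\qquad\square$$

## REFERENCES

[1] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[2] G. L. Fudge, R. E. Bland, M. A. Chivers, S. Ravindran, J. Haupt, and P. E. Pace, "A Nyquist folding analog-to-information receiver," *Proc. Asilomar Conf. Signals, Systems and Computers*, 2008.

[3] R. Maleh and G. L. Fudge, "RIP analysis of modulated sampling schemes for recovering spectrally sparse signals," arXiv:1207.7347, 2012.

[4] K. Jiang, S. Chen, and B. Tang, "The RIP and block-RIP analysis of Nyquist folding receiver for recovering signals," *EURASIP J. Adv. Signal Process.*, 2016.

[5] R. Venkataramani and Y. Bresler, "Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

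[6] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[7] A. Olevskii and A. Ulanovskii, "Universal sampling and interpolation of band-limited signals," *Geom. Funct. Anal.*, vol. 18, 2008.

[8] B. Matei and Y. Meyer, "Simple quasicrystals are sets of stable sampling," *Complex Var. Elliptic Equ.*, vol. 55, 2010.

[9] S. Bertolini, E. Florit-Simon, L. Liehr, and M. A. Taylor, "Universal completeness of exponentials," arXiv:2609.20805, 2026.

[10] A. H. Barnett, "How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?" *SIAM Rev.*, vol. 64, 2022.

[11] L. Chen, R. Lin, and H. Zhang, "Smallest singular value estimates for nonuniform Fourier matrices via periodic nonuniform sampling," arXiv:2608.21960, 2026.

[12] M. Akian, R. Bapat, and S. Gaubert, "Perturbation of eigenvalues of matrix pencils and the optimal assignment problem," *C. R. Math. Acad. Sci. Paris*, vol. 339, 2004.

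[13] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.

[14] C. L. Siegel, *Transcendental Numbers*. Princeton University Press, 1949.

[15] L. Prigozhin, "Variational model of sandpile growth," *European J. Appl. Math.*, vol. 7, 1996.

[16] P. Kurasov and P. Sarnak, "Stable polynomials and crystalline measures," *J. Math. Phys.*, vol. 61, 2020.

[17] K. Atkinson and A. Sharma, "A partial characterization of poised Hermite–Birkhoff interpolation problems," *SIAM J. Numer. Anal.*, vol. 6, 1969.
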